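\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\ind}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Worst-Case Rate of Convergence to the Mean Cycle Time\\ in Balanced Tandem Queues with Reordering of Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A line of $M$ single-server queues with infinite buffers is studied, in which customers carry independent and identically distributed vectors of interarrival and service times with unit means and finite variances. Under service in order of arrival, the mean time per departure approaches the mean cycle time with error $O(n^{-1/2})$. We show that this rate does not extend to non-idling, nonpreemptive disciplines that may look at the service times, and we find what replaces it. If no two consecutive components of the vector coincide almost surely, the largest error over these disciplines is, up to constant factors, a composition of $M$ Neyman--Pearson power functions evaluated at $n^{-1/2}$. For independent exponential times its order is $n^{-1/2^{M+1}}$. This order is attained by the longest-job-first rule, for which we prove a limit theorem with a different scaling exponent at each station. Finally, for service times bounded away from zero and infinity, we find the exact worst-case coefficient of $n^{-1/2}$. It can grow exponentially with $M$.
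\end{abstract}

\section{Introduction}

We deal with $M$ single-server queues in tandem, with infinite buffers and no customers at the initial time. If $D_M(n)$ is the epoch of the $n$th departure from the line, the limit $\gamma$ of $D_M(n)/n$ is called the mean cycle time. Our concern is the error $\E[D_M(n)]/n-\gamma$ and its dependence on the order in which waiting customers are served.

For the first-come first-served (FCFS) discipline and times with finite variance, Krivulin and Nevzorov \cite{KN} proved that $\gamma$ is the largest of the mean interarrival and service times. Their error bound has order $n^{-1/2}$, with a coefficient linear in $M$. This order is exact for nondegenerate balanced lines, in which all the means are equal \cite{IW,GW}. Two extensions are noted at the end of \cite{KN}. The times of one customer may be dependent. Also, the discipline may be any nonpreemptive one, provided that service times are attached to the successive services of a server rather than to customers. Under that convention the discipline has no effect on the departure epochs. We ask how far the results extend when the times belong to the customers and the discipline can react to them.

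Known limit theorems cover particular disciplines. In feedforward networks with finitely many customer types and static priorities, all queues stay on the scale $\sqrt n$ \cite{Peterson}. For a single server that favors short jobs, the queue can be of smaller order \cite{Puha,BBP,CD}. Fluid limits for a single server that favors long jobs are obtained in \cite{Kruk}. In packet networks with adversarial inputs, non-idling rules can produce queues exponential in the size of the network \cite{Andrews}. We are not aware of an earlier determination of the worst rate over disciplines for a stochastic tandem line, or of a finite-variance example whose scaling exponent increases at every station.

In this paper we consider balanced lines with finite variances. When no two consecutive times of a customer coincide almost surely, we determine the worst-case error up to constant factors, whatever the joint distribution (Theorem~\ref{the-main}). For such lines, the worst-case error tends to zero if and only if the service times are almost surely positive. For independent exponential times its order is $n^{-1/2^{M+1}}$, and the ordinary longest-job-first rule attains it (Theorem~\ref{the-ljf}). With three servers, halving the error then takes asymptotically $2^{16}$ times as many customers, against $4$ times under FCFS. For service times bounded away from zero and infinity, the bound $O(n^{-1/2})$ survives, but its best coefficient can be exponential in $M$ (Theorem~\ref{the-bounded}).

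The mechanism is as follows. A discipline cannot change the amount of work at its own station, but it can choose which customers make up this work. It can hold back those who need little service here and much service at the next station, and then release them together. The best choice is a Neyman--Pearson problem, and the gains at successive stations compose.

Section~\ref{sec-2} describes the model, and Section~\ref{sec-3} collects auxiliary statements. The matching bounds are proved in Section~\ref{sec-4}. Sections~\ref{sec-5} and \ref{sec-6} treat the longest-job-first rule and bounded service times. Section~\ref{sec-7} discusses the scope of the results.

\section{Tandem Queues with Arbitrary Disciplines}\label{sec-2}

Customer $j$ arrives $\tau_{0j}$ time units after customer $j-1$, visits stations $1,\dots,M$ in turn, and needs service of length $\tau_{ij}$ at station $i$. Throughout the paper, the vectors $(\tau_{0j},\dots,\tau_{Mj})$ are independent and identically distributed (i.i.d.) copies of a vector $(\tau_0,\dots,\tau_M)$ of nonnegative random variables (r.v.'s) such that
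$$
\tau_0>0,\qquad \E[\tau_i]=1,\qquad \D[\tau_i]<\infty,\qquad i=0,\dots,M.
$$
Here $\D$ denotes the variance. The components may be dependent. It is convenient to put $\tau_{M+1}=\tau_{M+1,j}=1$.

A discipline is \emph{admissible} if no service is interrupted and no server idles while a customer waits at it. The choice of the next customer may be any measurable function of all the times and of additional independent randomness. Customers who reach a station at one instant join its queue, in the order in which they left the previous station, before the server chooses. The state at time $t$ is taken after all events at $t$.

Let $D_0(n)=\tau_{01}+\cdots+\tau_{0n}$, let $D_i(n)$ be the epoch of the $n$th departure from station $i$, and let $N_i(t)$ be the number of $n\ge1$ with $D_i(n)\le t$. The formula of \cite{KN} gives $\gamma=1$, and its error is
$$
\varepsilon(n)=\frac1n\E[D_M(n)]-1=\frac1n\E[D_M(n)-D_0(n)].
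$$
Note that $D_M(n)\ge D_0(n)$. We write $\varepsilon^*(n)$ for the supremum of $\varepsilon(n)$ over all admissible disciplines.

The usual recursion for $D_i(n)$ fails when customers overtake one another, and we use an equation for the work instead. Let $S_i(t)$ be the set of customers at stations $1,\dots,i$ at time $t$, with $S_0(t)=\emptyset$, and put
$$
U_i(t)=\sum_{j\in S_{i-1}(t)}\tau_{ij},\qquad
X_i(t)=\sum_{j\le N_0(t)}\tau_{ij}-t .
$$
Thus $U_1=0$, and $U_{M+1}(t)$ is the number of customers in the line. The work that has reached station $i$ by time $t$ is $t+X_i(t)-U_i(t)$. Since the server is non-idling, its unfinished work $W_i(t)$ is the supremum of the increments of $X_i-U_i$ over intervals ending at $t$. Hence $Y_i(t)=U_i(t)+W_i(t)$ satisfies
\begin{equation}\label{equ-Y}
Y_i(t)=\sup_{0\le s\le t}\{U_i(s)+X_i(t)-X_i(s)\},\qquad i=1,\dots,M.
\end{equation}
Taking account of the elapsed part of the current service, we also have
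\begin{equation}\label{equ-S}
Y_i(t)\le\sum_{j\in S_i(t)}\tau_{ij}\le Y_i(t)+\max_{j\le N_0(t)}\tau_{ij}.
\end{equation}

Below, $c$ and $C$ are positive constants independent of $n$, and $\asymp$ means equality up to such factors. We write $\|\xi\|=(\E[\xi^2])^{1/2}$, and use $O_P$ and $o_P$ for orders in probability. Convergence of processes is in distribution, uniformly on bounded intervals.

\section{Preliminary Results}\label{sec-3}

We need two classical facts. The first combines Doob's maximal inequality with a bound of Kingman \cite{Kingman}.

\begin{lemma}\label{lem-max}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ r.v.'s with finite variance. Then
$$
\Biggl\|\max_{1\le l\le k\le n}\Bigl|\sum_{j=l}^k(\xi_j-\E[\xi_1])\Bigr|\Biggr\|\le4\sqrt{n\D[\xi_1]}.
$$
If $\E[\xi_1]<0$, then $\E\bigl[\sup_{k\ge0}\sum_{j\le k}\xi_j\bigr]\le\D[\xi_1]/(2|\E[\xi_1]|)$.
\end{lemma}

We call the maximum inside the norm the \emph{oscillation} of $\xi_1,\dots,\xi_n$. The second fact is the functional central limit theorem for renewal-reward processes (see \cite{Whitt}).

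\begin{lemma}\label{lem-clt}
Let $f_j=f(\tau_{0j},\dots,\tau_{Mj})$ be vectors with finite second moments. Then
$n^{-1/2}\bigl(\sum_{j\le N_0(nt)}f_j-nt\,\E[f_1]\bigr)$, $t\ge0$,
converges to a driftless Brownian motion whose covariance matrix is that of $f_1-\tau_{01}\E[f_1]$.
\end{lemma}

By a \emph{test} we mean a Borel function $\varphi$ of $(\tau_1,\dots,\tau_M)$ with values in $[0,1]$. For $u\ge0$ and $i=1,\dots,M$, define
\begin{equation}\label{equ-beta}
\beta_i(u)=\sup\{\E[\varphi\tau_{i+1}]:\ \E[\varphi\tau_i]\le u\},\qquad
\beta=\beta_M\circ\cdots\circ\beta_1 .
\end{equation}
In statistical terms, $\beta_i(u)$ is the best power at level $u$ for testing the probability measure $\tau_i\,d\Prob$ against $\tau_{i+1}\,d\Prob$. Put $\delta_i=\E(\tau_{i+1}-\tau_i)^+\le1$.

\begin{lemma}\label{lem-beta}
The function $\beta_i$ is concave and nondecreasing, and it has the following properties.
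\begin{enumerate}
\item[(i)] $\min(u,1)\le\beta_i(u)\le1$, and $\beta_i(\kappa u)\ge\kappa\beta_i(u)$ for $0\le\kappa\le1$.
\item[(ii)] $\beta_i(u)=\min_{r\ge0}\{ru+\E(\tau_{i+1}-r\tau_i)^+\}$ for $u>0$.
\item[(iii)] For $0<u\le1$ there is a test with $\E[\varphi\tau_i]\le u/4$ and $\E[\varphi(\tau_{i+1}-\tau_i)]\ge\delta_i\beta_i(u)/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity is clear. Concavity and (i) follow by considering mixtures of tests, constant tests, and multiples of a test.

The inequality $\varphi\tau_{i+1}\le r\varphi\tau_i+(\tau_{i+1}-r\tau_i)^+$ gives the upper bound in (ii). If $r\ge0$ is the slope of a supporting line of $\beta_i$ at $u$, then $\E[\varphi(\tau_{i+1}-r\tau_i)]\le\beta_i(u)-ru$ for every test. The choice $\varphi=\ind\{\tau_{i+1}>r\tau_i\}$ gives equality.

For (iii), suppose first that $\beta_i(u)\ge2u$. Take a test $\psi$ with $\E[\psi\tau_i]\le u$ and $\E[\psi\tau_{i+1}]\ge3\beta_i(u)/4$, and put $\varphi=\psi/4$. If $\beta_i(u)<2u$, put $\varphi=(u/4)\ind\{\tau_{i+1}>\tau_i\}$.
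\end{proof}

The last lemma is used only in Section~\ref{sec-5}. Fix $a,\mu>0$. For a locally bounded function $x$ on $[0,\infty)$ and $v\ge0$, put
$$
\Gamma_vx(t)=\sup_{0\le s\le t}\{x(t)-x(s)-v(t-s)\},\qquad
\Psi x(t)=\int_0^\infty\bigl(\Gamma_0x(t)-\Gamma_{\mu z^{a+1}}x(t)\bigr)\frac{dz}{z^2}.
$$

\begin{lemma}\label{lem-psi}
The map $\Psi$ has the following properties.
\begin{enumerate}
\item[(i)] It is uniformly continuous in the supremum norm on each $[0,T]$, and takes continuous functions to nonnegative continuous functions.
\item[(ii)] For continuous $x$, we have $\Psi x(t)=0$ if and only if $\Gamma_0x(t)=0$.
\item[(iii)] If $\tilde x(t)=k^{-\theta}x(kt)$ with $k>0$, then $\Psi\tilde x(t)=k^{-\theta'}\Psi x(kt)$, where $\theta'=\theta+(1-\theta)/(a+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,T]$, the difference $\Gamma_0x-\Gamma_vx$ lies between $0$ and $\min(vT,2\sup|x|)$. It changes by at most $\min(vT,4d)$ when $x$ changes by at most $d$. Dominated convergence gives (i). Part (ii) holds because $0\le\Gamma_vx\le\Gamma_0x$, and $\Gamma_vx(t)\to0$ as $v\to\infty$ when $x$ is continuous. For (iii), use $\Gamma_v\tilde x(t)=k^{-\theta}\Gamma_{vk^{\theta-1}}x(kt)$ and substitute $y=zk^{\theta-\theta'}$.
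\end{proof}

\section{Exact Order of the Worst-Case Error}\label{sec-4}

The main result expresses $\varepsilon^*(n)$ through the function $\beta$ of (\ref{equ-beta}).

\begin{theorem}\label{the-main}
There is a constant $C$, depending only on $M$ and the variances, such that
$$
\varepsilon^*(n)\le C\beta(n^{-1/2}),\qquad n\ge1 .
$$
Moreover, the r.v.'s $(D_M(n)-D_0(n))/(n\beta(n^{-1/2}))$, taken over all $n$ and all admissible disciplines, are uniformly integrable. If
\begin{equation}\label{equ-nd}
\Prob\{\tau_i\ne\tau_{i+1}\}>0,\qquad i=0,\dots,M-1,
\end{equation}
then there is a constant $c>0$, depending on the distribution of $(\tau_0,\dots,\tau_M)$, such that
$$
\varepsilon^*(n)\ge c\beta(n^{-1/2}),\qquad n\ge1 .
$$
\end{theorem}

\begin{proof}
Put $u_1=n^{-1/2}$ and $u_{i+1}=\beta_i(u_i)$. Then $u_1\le\cdots\le u_{M+1}=\beta(n^{-1/2})\le1$.

\smallskip
\emph{Upper bound on the number of customers.}
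Fix an admissible discipline. Let $R$ be the largest oscillation of the sequences $\tau_{i1},\dots,\tau_{i,2n}$, $i=0,\dots,M$. By Lemma~\ref{lem-max}, $\|R\|\le C\sqrt n$. Let $\bar U_i$ be the supremum of $U_i(t)$ over $t<D_0(2n+1)$.

Consider such a $t$. If customers $l,\dots,k$ arrive during $(s,t]$, then $t-s\ge k-l-R$, and they bring at most $k-l+1+R$ units of work for server $i$. Hence $X_i(t)-X_i(s)\le2R+1$. Also $\tau_{ij}\le R+1$ for $j\le2n$. By (\ref{equ-Y}) and (\ref{equ-S}), the sum of $\tau_{ij}$ over $S_i(t)$ is at most $\bar U_i+3R+2$. Therefore, for every $r\ge0$,
\begin{equation}\label{equ-rec}
\bar U_{i+1}\le r(\bar U_i+3R+2)+\sum_{j=1}^{2n}(\tau_{i+1,j}-r\tau_{ij})^+ .
\end{equation}
Take the minimizer $r$ in Lemma~\ref{lem-beta}(ii) for $u=u_i$. Then $r\le u_{i+1}/u_i$, and the last sum has mean at most $2nu_{i+1}$ and variance at most $2n\E[\tau_{i+1}^2]$. Since $\bar U_1=0$ and $\sqrt n\le nu_i$, induction gives
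\begin{equation}\label{equ-U}
\|\bar U_i\|\le Cnu_i,\qquad i=1,\dots,M+1 .
\end{equation}

\emph{Upper bound on the departure time.}
Write $K=\bar U_{M+1}$. If $K\le n$, then at least $n$ customers have left by time $D_0(n+K)$, and so $D_M(n)-D_0(n)\le K+R$.

For $K>n$ a crude estimate is enough. Choose $r_0$, depending only on $M$ and the variances, so that $\eta_j=\sum_{i=1}^M(\tau_{ij}-r_0)^+$ has mean at most $1/4$. By Lemma~\ref{lem-max}, the r.v.\ $G=\sup_{k\ge0}\sum_{j\le k}(\eta_j-\tau_{0j}/2)$ has $\E[G]\le C$. The time $T=D_M(n)$ is finite, since the servers are non-idling. Between $D_{i-1}(n)$ and $D_i(n)$, server $i$ is always busy with one of its first $n$ customers, all of whom arrive by time $T$. Summing over $i$, we get
$$
T\le D_0(n)+Mr_0n+\sum_{j\le N_0(T)}\eta_j\le D_0(n)+Mr_0n+T/2+G .
$$
Thus $T-D_0(n)\le(1+2Mr_0)n+R+2G$. In both cases,
\begin{equation}\label{equ-D}
D_M(n)-D_0(n)\le(1+2Mr_0)\bar U_{M+1}+R+2G .
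\end{equation}
After division by $nu_{M+1}\ge1$, the first two terms are bounded in $L^2$, and the third is dominated by the integrable r.v.\ $2G$. This proves the upper bound and the uniform integrability.

\smallskip
\emph{Construction of a slow discipline.}
Assume (\ref{equ-nd}). Since the means are equal, the number $\kappa=\min(1,\delta_1,\dots,\delta_{M-1})/32$ is positive. Put $h=\lfloor n/(M+1)\rfloor$. Let $A\ge1$ be a constant to be fixed below, let $n$ be so large that $A\le\sqrt h$, and define
$$
v_1=A/\sqrt h,\qquad v_{i+1}=\kappa\beta_i(v_i).
$$
By Lemma~\ref{lem-beta}(i),
\begin{equation}\label{equ-v}
\kappa^MA/\sqrt h\le v_i\le1,\qquad v_i\ge\kappa^{i-1}u_i,\qquad i=1,\dots,M+1 .
\end{equation}
Choose tests $\varphi_1,\dots,\varphi_M$ such that $\E[\varphi_i\tau_i]\le v_i/4$ and
$$
\E[\varphi_i(\tau_{i+1}-\tau_i)]\ge2v_{i+1}\quad(i<M),\qquad \E[\varphi_M]\ge2v_{M+1}.
$$
For $i<M$ they are given by Lemma~\ref{lem-beta}(iii). For $i=M$, take one quarter of a nearly optimal test in (\ref{equ-beta}).

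Put $m=\lfloor hv_{M+1}\rfloor\le h$ and $b_i=n+m-(M-i)h$ for $i=0,\dots,M$, so that $b_0\ge h$. Block $i$, where $1\le i\le M$, consists of the $h$ customers $b_{i-1}+1,\dots,b_i$. Mark each of them independently, with probability equal to $\varphi_i$ evaluated at the customer's service times. Let $H_i$ be the marked set.

Server $i$ uses three priority groups, with FCFS inside each. First come the customers $j\le b_i$ outside $H_i$, then those in $H_i$, and then the customers $j>b_i$. By induction on $i$, server $i$ changes the order of customers only inside block $i$.

\smallskip
\emph{A favorable event.}
Let $R_i$ be the largest oscillation over block $i$ of the sequences $\tau_{lj}$, $l=0,\dots,M$, and put
$$
w_i=\sum_{j\in H_i}\tau_{ij},\qquad w_i'=\sum_{j\in H_i}\tau_{i+1,j}.
$$
Let $E_1$ be the event that, for all $i$, we have $R_i+1\le L\sqrt h$ and both $w_i$ and $w_i'$ are within $L\sqrt h$ of their means. By Lemma~\ref{lem-max} and Chebyshev's inequality, $\Prob(E_1)\ge1/2$ for some $L\ge1$ that depends only on $M$ and the variances. Now fix $A=8(M+1)L\kappa^{-M}$. By (\ref{equ-v}), on $E_1$ we have
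\begin{equation}\label{equ-good}
\begin{gathered}
w_i+(M+1)(R_i+1)<hv_i\quad(i\le M),\qquad w_i'-w_i\ge hv_{i+1}\quad(i<M),\\
|H_M|>m,\qquad m-R_M\ge hv_{M+1}/2 .
\end{gathered}
\end{equation}
Let $E_0$ be the event that $\sum_{j\le b_0}(\tau_{1j}-\tau_{0j})\ge A\sqrt h$. It is independent of $E_1$. By (\ref{equ-nd}) and the central limit theorem, $\Prob(E_0)\ge c$ for large $n$.

\smallskip
\emph{Propagation of the delay.}
Put $g_i=D_i(b_{i-1})-D_{i-1}(b_{i-1})$. We show that $g_i\ge hv_i$ for $i=1,\dots,M$ on $E_0\cap E_1$. For $i=1$ this follows from the definition of $E_0$.

Suppose that it holds for $i$, and write $b=b_{i-1}$. Block $i$ passes the stations $l<i$ in its original order, so $D_l(k)=\max(D_{l-1}(k),D_l(k-1))+\tau_{lk}$ for $1\le l<i$ and $b<k\le b_i$. Unrolling this recursion and using induction on $l$, we obtain
$$
D_l(k)\le D_{i-1}(b)+k-b+(l+1)(R_i+1),\qquad 0\le l<i .
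$$
By (\ref{equ-good}), every $k$ in block $i$ therefore satisfies
$$
D_i(b)+\sum_{b<j<k,\ j\notin H_i}\tau_{ij}
\ \ge\ D_{i-1}(b)+g_i+(k-b-1)-R_i-w_i\ >\ D_{i-1}(k).
$$
Here $D_{i-1}(k)$ is the arrival time of customer $k$ at station $i$. So, starting at $D_i(b)$, the server processes all unmarked customers of the block without a break and before any marked one. It finishes them at a time $T_i>D_{i-1}(b_i)$, when all marked customers are present. Hence $D_i(b_i)=T_i+w_i$.

If $i<M$, the marked customers reach station $i+1$ no earlier than $T_i$ and are among the first $b_i$ served there. Thus $D_{i+1}(b_i)\ge T_i+w_i'$, and $g_{i+1}\ge w_i'-w_i\ge hv_{i+1}$. This completes the induction.

At the last station, only $b_M-|H_M|<n$ customers precede the marked ones. Consequently, $D_M(n)\ge T_M\ge D_0(n+m)$. Customers $n+1,\dots,n+m$ belong to block $M$, so on $E_0\cap E_1$
$$
D_M(n)-D_0(n)\ge m-R_M\ge hv_{M+1}/2\ge\kappa^Mhu_{M+1}/2 .
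$$
The left side is always nonnegative, and the lower bound follows for large $n$. The remaining values of $n$ are covered by decreasing $c$, since FCFS gives $\varepsilon(n)\ge1/n$.
\end{proof}

The theorem first tells us when the formula $\gamma=1$ holds uniformly over disciplines.

\begin{corollary}\label{cor-pos}
If $\tau_1,\dots,\tau_M$ are positive with probability one (w.p.1), then $\varepsilon^*(n)\to0$, and $D_M(n)/n\to1$ w.p.1 under every admissible discipline. If (\ref{equ-nd}) holds and $\Prob\{\tau_i=0\}>0$ for some $i$, then $\inf_n\varepsilon^*(n)>0$.
\end{corollary}

\begin{proof}
In the first case, $\E(\tau_{i+1}-r\tau_i)^+\to0$ as $r\to\infty$, so $\beta_i(u)\to0$ as $u\to0$. The strong law of large numbers gives $R/n\to0$. Applying it to (\ref{equ-rec}) with fixed $r$, and then letting $r\to\infty$, we get $\bar U_i/n\to0$ w.p.1 by induction on $i$. It remains to use (\ref{equ-D}).

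In the second case, apply $\E[\varphi\tau_{l+1}]\le\beta_l(\E[\varphi\tau_l])$ for $l=i,\dots,M$ to $\varphi=\ind\{\tau_i=0\}$. This gives $\beta(u)\ge\Prob\{\tau_i=0\}$ for all $u$.
\end{proof}

To give explicit rates, we say that the line is \emph{of type $a$}, where $a>0$, if $\tau_0,\dots,\tau_M$ are independent and $\tau_1,\dots,\tau_M$ have a common distribution function $F$ with
\begin{equation}\label{equ-F}
F(x)\sim\lambda x^a\quad(x\to0)\quad\text{for some }\lambda>0,\qquad \E[\tau_1^{a+1}]<\infty .
\end{equation}
Gamma distributions with shape $a$ are examples, and the exponential distribution has $a=1$.

\begin{corollary}\label{cor-rates}
The following estimates hold.
\begin{enumerate}
\item[(i)] If the service times are bounded away from zero, then $\varepsilon^*(n)=O(n^{-1/2^M})$.
\item[(ii)] If $\tau_0,\dots,\tau_M$ are independent and the service times are Pareto with tail index $\alpha>2$, then $\varepsilon^*(n)\asymp n^{-\frac12(1-1/\alpha)^{M-1}}$. Hence the exponent in (i) cannot be improved.
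\item[(iii)] For a line of type $a$, we have $\varepsilon^*(n)\asymp\beta(n^{-1/2})\asymp n^{-\frac12(a/(a+1))^M}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $0<u\le1$. In (i) and (ii), the constraint $\E[\varphi\tau_i]\le u$ implies $\E[\varphi]\le Cu$. Thus $\beta_M(u)\asymp u$, and the Cauchy--Schwarz inequality gives $\beta_i(u)\le C\sqrt u$. This proves (i).

Condition (\ref{equ-nd}) holds in (ii) and (iii). In (ii), for $i<M$ we have $\beta_i(u)\le Cxu+\E(\tau_{i+1}-x)^+$, which is $O(u^{1-1/\alpha})$ at $x=u^{-1/\alpha}$. The test $\ind\{\tau_{i+1}>x\}$ with $\Prob\{\tau_{i+1}>x\}=u$ gives the matching lower bound.

In (iii), we have $\E(y-r\tau_i)^+=\int_0^yF(s/r)\,ds\le Cy^{a+1}r^{-a}$. By independence, $\beta_i(u)\le ru+Cr^{-a}$ for all $r>0$, so $\beta_i(u)=O(u^{a/(a+1)})$. The test $\ind\{\tau_i\le cu^{1/(a+1)}\}$ with small $c$ gives the matching lower bound.
\end{proof}

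\section{Tandem Queues under the Longest-Job-First Rule}\label{sec-5}

The discipline constructed above depends on $n$. We now show that, for lines of type $a$, one standard rule is the worst up to a constant factor for all $n$. Under \emph{longest job first}, a free server takes the waiting customer with the largest service time at its own station, with ties broken in order of arrival.

Let $Q_i(t)$ be the number of customers at station $i$, and put
$$
\theta_i=1-\frac12\Bigl(\frac a{a+1}\Bigr)^i,\qquad i=0,\dots,M.
$$
Take $\mu=\lambda a/(a+1)$ in the definition of $\Psi$. Let $B$ be a driftless Brownian motion with variance parameter $\D[\tau_0]+\D[\tau_1]$, and define
$$
q_1=\Psi B,\qquad q_{i+1}=\Psi(-q_i).
$$

\begin{theorem}\label{the-ljf}
Suppose that a line of type $a$ operates under longest job first. Then the processes $n^{-\theta_i}Q_i(nt)$ converge jointly to $q_i(t)$, $i=1,\dots,M$, and $n^{-\theta_M}(D_M(n)-n)$ converges in distribution to $q_M(1)$. Furthermore,
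$$
\varepsilon(n)\sim\E[q_M(1)]\,n^{\theta_M-1},\qquad 0<\E[q_M(1)]<\infty .
$$
\end{theorem}

In the exponential case, the successive queues thus have orders $n^{3/4},n^{7/8},n^{15/16},\dots$. In the proof we recover the queue length by integrating truncated workloads against $y^{-2}\,dy$. This device is taken from the study of the shortest-remaining-time rule in \cite{BBP}.

\begin{proof}
\emph{One station.}
Fix $T>0$ and a station $i$. Write $N=N_{i-1}$, $\theta=\theta_{i-1}$ and $\theta'=\theta_i$. Let $\xi_1,\xi_2,\dots$ be the service times at this station in order of arrival. That order is determined by the $\tau_{lj}$ with $l<i$, so the $\xi_k$ are i.i.d.\ with distribution $F$. Put
$$
Z(t)=\sum_{k\le N(t)}\xi_k-t,\qquad x_n(t)=n^{-\theta}Z(nt).
$$
Assuming that
\begin{equation}\label{equ-hyp}
\sup_{t\le T}|N(nt)/n-t|=o_P(1),\qquad \sup_{t\le T}|x_n(t)|=O_P(1),
\end{equation}
we prove that
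\begin{equation}\label{equ-one}
\sup_{t\le T}|n^{-\theta'}Q_i(nt)-\Psi x_n(t)|=o_P(1).
\end{equation}

Given $y>0$, call a customer short if $\xi_k\le y$, and long otherwise. Let $J(y,t)$ be the work brought by short customers up to time $t$, and let $V(y,t)$ be its unfinished part. The total unfinished work is $\Gamma_0Z(t)$. During an interval in which long customers are always present, the server spends at most $y$ time units on short ones. The unfinished work of long customers therefore exceeds $\Gamma_0(Z-J(y,\cdot))(t)$ by an amount in $[0,y]$. It follows that
\begin{equation}\label{equ-V}
\bigl|V(y,t)-\Gamma_0Z(t)+\Gamma_0(Z-J(y,\cdot))(t)\bigr|\le y .
\end{equation}

Each waiting customer contributes exactly $1$ to $\int_0^\infty V(y,t)y^{-2}dy$, and the one in service contributes at most $1$. With $y_n=n^{\theta-\theta'}$, this gives
\begin{equation}\label{equ-Q}
\Bigl|n^{-\theta'}Q_i(nt)-\int_0^\infty n^{-\theta}V(zy_n,nt)\frac{dz}{z^2}\Bigr|\le n^{-\theta'} .
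\end{equation}

By (\ref{equ-F}), the function $\nu(y)=\E[\xi_1\ind\{\xi_1\le y\}]$ satisfies $\nu(y)\sim\mu y^{a+1}$ as $y\to0$, and $\nu(y)\le Cy^{a+1}$ for all $y$. Note that $y_n^{a+1}=n^{\theta-1}$. For fixed $z$, the summands of $J(zy_n,\cdot)$ thus have mean asymptotic to $\mu z^{a+1}n^{\theta-1}$, and variance at most $zy_n\nu(zy_n)=o(n^{\theta-1})$. By Lemma~\ref{lem-max} and (\ref{equ-hyp}), $n^{-\theta}J(zy_n,nt)\to\mu z^{a+1}t$ in probability, uniformly on $[0,T]$. Now (\ref{equ-V}) shows that, for each $z$,
$$
e_n(z)=\sup_{t\le T}\bigl|n^{-\theta}V(zy_n,nt)-\Gamma_0x_n(t)+\Gamma_{\mu z^{a+1}}x_n(t)\bigr|=o_P(1).
$$

Let $E$ be the event that $N(nT)\le2nT$ and $\sup_{t\le T}|x_n(t)|\le A$. On this event, $e_n(z)\le2A$ and
$$
e_n(z)\le n^{-\theta}\sum_{k\le2nT}\xi_k\ind\{\xi_k\le zy_n\}+\mu z^{a+1}T .
$$
Hence $\E[e_n(z)\ind_E]$ tends to zero and is bounded by $\min(2A,Cz^{a+1})$. By dominated convergence, $\E[\ind_E\int_0^\infty e_n(z)z^{-2}dz]\to0$. Since $\Prob(E)$ is close to one for large $A$ and $n$, (\ref{equ-one}) follows from (\ref{equ-Q}).

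\smallskip
\emph{Passage along the line.}
For $i=1$, Lemma~\ref{lem-clt} gives (\ref{equ-hyp}) and the convergence of $x_n$ to $B$. For $i>1$, we have $N=N_0-Q_1-\cdots-Q_{i-1}$, so
$$
Z(t)=\sum_{k\le N(t)}(\xi_k-1)+(N_0(t)-t)-\sum_{l<i}Q_l(t).
$$
The first two terms are $O_P(\sqrt n)$ uniformly on $[0,nT]$, and $1/2<\theta_1<\cdots<\theta_M<1$. If convergence is known at the stations $l<i$, then (\ref{equ-hyp}) holds, and
$x_n(t)=-n^{-\theta_{i-1}}Q_{i-1}(nt)+o_P(1)$
uniformly on $[0,T]$. Joint convergence follows by induction from (\ref{equ-one}) and Lemma~\ref{lem-psi}(i).

In particular, $n^{-\theta_M}(nt-N_M(nt))$ converges to the continuous process $q_M(t)$. The service times are positive, so $N_M(D_M(n))=n$, and $D_M(n)/n\to1$ by Corollary~\ref{cor-pos}. Substituting $t=D_M(n)/n$ gives the limit of $n^{-\theta_M}(D_M(n)-n)$. The r.v.'s $n^{-\theta_M}(D_M(n)-D_0(n))$ have the same limit, and they are uniformly integrable by Theorem~\ref{the-main} and Corollary~\ref{cor-rates}(iii). Thus $n^{1-\theta_M}\varepsilon(n)\to\E[q_M(1)]<\infty$.

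\smallskip
\emph{Positivity of the limit.}
By Lemma~\ref{lem-psi}(iii), the processes $q_i(kt)$ and $k^{\theta_i}q_i(t)$ have the same distribution for every $k>0$. Hence $\sup_{t\ge0}q_i(t)\in\{0,\infty\}$ w.p.1.

We claim that w.p.1 each $q_i$ is unbounded and has arbitrarily large zeros. By Lemma~\ref{lem-psi}(ii), $q_1$ has the same zeros as the reflected Brownian motion $\Gamma_0B$, so the claim holds for $i=1$. By the same lemma, $q_{i+1}(t)=0$ exactly when $q_i(t)=\max_{s\le t}q_i(s)$. If the claim holds for $i$, this happens at arbitrarily large times, but not at the large zeros of $q_i$. So $q_{i+1}$ has arbitrarily large zeros and is not identically zero, and therefore it is unbounded.

If $q_M(1)$ vanished w.p.1, scaling and continuity would make $q_M$ vanish identically, contrary to the claim.
\end{proof}

\section{Tandem Queues with Bounded Service Times}\label{sec-6}

Suppose now that all service times lie in an interval $[\underline\tau,\overline\tau]$ with $0<\underline\tau\le\overline\tau<\infty$. Dependence is again allowed. Put
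$$
\rho_i=\operatorname{ess\,sup}\frac{\tau_{i+1}}{\tau_i},\qquad P_i=\rho_i\rho_{i+1}\cdots\rho_M,\qquad i=1,\dots,M.
$$
Since $\beta_i(u)\le\rho_iu$, the error is $O(n^{-1/2})$ uniformly over disciplines. To find the best coefficient, let $(B_1,\dots,B_M)$ be a driftless Brownian motion with the covariance matrix of $(\tau_1-\tau_0,\dots,\tau_M-\tau_0)$.

\begin{theorem}\label{the-bounded}
If the service times are bounded away from zero and infinity, then
\begin{equation}\label{equ-lpp}
\lim_{n\to\infty}\sqrt n\,\varepsilon^*(n)
=\E\Biggl[\max_{0\le s_1\le\cdots\le s_M\le s_{M+1}=1}\ \sum_{i=1}^MP_i\bigl(B_i(s_{i+1})-B_i(s_i)\bigr)\Biggr].
\end{equation}
\end{theorem}

\begin{proof}
Take an admissible discipline for each $n$, and write $T=D_M(n)$. By Theorem~\ref{the-main}, $T=n+O_P(\sqrt n)$. Since $N_M(T)=n=N_0(D_0(n))$, Lemma~\ref{lem-clt} gives
\begin{equation}\label{equ-T}
U_{M+1}(T)=N_0(T)-N_0(D_0(n))=T-D_0(n)+o_P(\sqrt n).
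\end{equation}
The same lemma shows that the processes $X_i(nt)/\sqrt n$ converge jointly to $B_i(t)$.

By (\ref{equ-S}), we have $U_{i+1}\le\rho_i(Y_i+\overline\tau)$. Alternating this inequality with (\ref{equ-Y}), we obtain
$$
U_{M+1}(T)\le\sup_{0\le s_1\le\cdots\le s_{M+1}=T}\ \sum_{i=1}^MP_i\bigl(X_i(s_{i+1})-X_i(s_i)\bigr)+C .
$$
Together with (\ref{equ-T}) and uniform integrability, this proves the upper bound in (\ref{equ-lpp}).

For the lower bound, fix numbers $\rho_i'\in(0,\rho_i)$ and an integer $k\ge1$. Divide $[0,n]$ into $k$ equal cycles, and each cycle into $M$ equal windows, labeled $1,\dots,M$ in this order. Extend the very last window to infinity. During a window with label $i$, call a customer \emph{ordinary} if $\tau_{i+1,j}<\rho_i'\tau_{ij}$, and let all servers give priority to ordinary customers.

We first check that ordinary customers nearly disappear from the line, an effect familiar from static priorities \cite{Peterson}. Consider a window that starts at $t_0$, and let $K_l(t)$ be the number of ordinary customers in $S_l(t)$. We claim that, for every $\eta>0$, we have $K_l(t)=o_P(\sqrt n)$ uniformly over $t$ in the window with $t_0+\eta n\le t\le3n/2$.

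This is trivial for $l=0$. Assume it for $l-1$, and define $X'$ as $X_l$, but with only the work of ordinary customers counted. The other customers have positive frequency, so $X'$ has a drift $-p<0$. Applying Lemma~\ref{lem-clt} separately to short and long intervals, we get
$$
X'(t)-X'(s)\le-p(t-s)/2+o_P(\sqrt n)\qquad\text{uniformly in }s\le t\le3n/2 .
$$
Let $t\ge t_0+2\eta n$. If station $l$ has no ordinary customer at $t$, then $K_l(t)=K_{l-1}(t)$. Otherwise, take the least $s\ge t_0+\eta n$ such that it has one throughout $[s,t]$. The ordinary services completed there during $[s,t]$ have total length at least $t-s-2\overline\tau$, and so
$$
\underline\tau K_l(t)\le\overline\tau K_l(s-)+X'(t)-X'(s-)+2\overline\tau .
$$
If $s>t_0+\eta n$, then $K_l(s-)=K_{l-1}(s-)$, and the right side is at most $o_P(\sqrt n)$. If $s=t_0+\eta n$, then by (\ref{equ-U}) it is at most $O_P(\sqrt n)-p\eta n/2$, so this case has vanishing probability. Since $\eta$ is arbitrary, the claim follows.

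By the claim and (\ref{equ-S}), the inequality $U_{i+1}(t)\ge\rho_i'Y_i(t)-o_P(\sqrt n)$ holds at the end of every window with label $i<M$, and at $t=T$ for $i=M$. Alternating it with (\ref{equ-Y}) gives
$$
U_{M+1}(T)\ge\max\sum_{i=1}^M\rho_i'\cdots\rho_M'\bigl(X_i(s_{i+1})-X_i(s_i)\bigr)-o_P(\sqrt n).
$$
The maximum is over $s_1\le\cdots\le s_{M+1}=T$ such that $s_1$ starts a cycle and, for $1\le i<M$, $s_{i+1}$ ends a window with label $i$. Any ordered points $s_1,\dots,s_M$ of $[0,n]$ can be moved to such positions within their own cycles, and their order is then preserved. Use (\ref{equ-T}) and Fatou's lemma for the nonnegative r.v.'s $(T-D_0(n))/\sqrt n$. Letting $k\to\infty$ and $\rho_i'\to\rho_i$ afterwards proves the lower bound.
\end{proof}

As an example, let $\tau_0=1$, and let the service times be independent and equal to $1/2$ or $3/2$ with equal probabilities. Then $P_i=2\cdot3^{M-i}$, and each $B_i$ has variance parameter $1/4$. Taking $s_2=\cdots=s_M=1$ for a lower bound, and replacing each increment by the range of $B_i$ for an upper bound, we find
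$$
\sqrt{2/\pi}\;3^{M-1}\le\lim_{n\to\infty}\sqrt n\,\varepsilon^*(n)\le\sqrt{2/\pi}\;3^M .
$$
Under FCFS, the coefficient is $O(M)$ by \cite{KN}.

\section{Concluding Remarks}\label{sec-7}

These results do not conflict with the remark on disciplines in \cite{KN}, where service times are attached to the servers. They show that this convention is essential. Without it, the linear dependence on $M$ can fail for two-valued service times, and the order $n^{-1/2}$ fails for exponential ones. When zero service times have positive probability, the worst-case error need not tend to zero at all.

If the times of a customer are dependent, a slow discipline need not be told any service time in advance. Indeed, any distribution of $(\tau_1,\dots,\tau_M)$ can be realized by a Borel function of an interarrival time $\tau_0$ uniform on $(0,2)$. This leaves $\beta$ unchanged, and the marks used in Theorem~\ref{the-main} can then be drawn from interarrival times that have already been observed.

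Finally, we have treated only balanced lines, and the constants in Theorem~\ref{the-main} depend on $M$. Its lower bound requires (\ref{equ-nd}), which excludes identical service times at neighboring stations. Its upper bound and Theorem~\ref{the-bounded} hold without that condition.

\begin{thebibliography}{99}

\bibitem{KN}
N.~K. Krivulin and V.~B. Nevzorov, ``On evaluation of the mean service cycle time in tandem queueing systems,'' in \emph{Applied Statistical Science V}, Nova Science Publishers, 2001, pp.~145--155. arXiv:1212.5309.

\bibitem{IW}
D.~L. Iglehart and W.~Whitt, ``Multiple channel queues in heavy traffic. II: Sequences, networks, and batches,'' \emph{Adv. Appl. Probab.} \textbf{2} (1970) 355--369.

\bibitem{GW}
P.~W. Glynn and W.~Whitt, ``Departures from many queues in series,'' \emph{Ann. Appl. Probab.} \textbf{1} (1991) 546--572.

\bibitem{Peterson}
W.~P. Peterson, ``A heavy traffic limit theorem for networks of queues with multiple customer types,'' \emph{Math. Oper. Res.} \textbf{16} (1991) 90--118.

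\bibitem{Puha}
A.~L. Puha, ``Diffusion limits for shortest remaining processing time queues under nonstandard spatial scaling,'' \emph{Ann. Appl. Probab.} \textbf{25} (2015) 3381--3404.

\bibitem{BBP}
S.~Banerjee, A.~Budhiraja, and A.~L. Puha, ``Heavy traffic scaling limits for shortest remaining processing time queues with heavy tailed processing time distributions,'' \emph{Ann. Appl. Probab.} \textbf{32} (2022). arXiv:2003.03655.

\bibitem{CD}
Y.~Chen and J.~Dong, ``Scheduling with service-time information: The power of two priority classes,'' arXiv:2105.10499.

\bibitem{Kruk}
{\L}.~Kruk, ``Fluid limits for longest remaining time first queues,'' \emph{Math. Oper. Res.}, doi:10.1287/moor.2023.0090.

\bibitem{Andrews}
M.~Andrews, B.~Awerbuch, A.~Fern\'andez, T.~Leighton, Z.~Liu, and J.~Kleinberg, ``Universal-stability results and performance bounds for greedy contention-resolution protocols,'' \emph{J. ACM} \textbf{48} (2001) 39--69.

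\bibitem{Kingman}
J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika} \textbf{49} (1962) 315--324.

\bibitem{Whitt}
W.~Whitt, \emph{Stochastic-Process Limits}, Springer, New York, 2002.

\end{thebibliography}

\end{document}
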